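# Locally Private Online Distribution Learning with Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online conditional distribution estimation under $\epsilon$-local differential privacy, with no bound on the number of labels. Sima et al. (2024) showed that the worst-case KL-risk of a class of size $K$ over $T$ rounds is $\tilde\Theta(\sqrt{KT}/\epsilon)$. For a discretized model with $d$ parameters, this is exponential in $d$. We show that the exponential cost disappears whenever the likelihood is *log-concave in the parameter*, as it is for softmax regression, exponential families and mixtures with known components. With adaptively chosen contexts, the worst-case KL-risk of such classes is $\tilde\Theta(\min\{dT,\ d^2\sqrt T/\epsilon\})$. The upper bound is independent of the label set and polylogarithmic in the Lipschitz constant $B$ of the log-likelihood. It also holds as a regret bound for arbitrary sequences with private contexts. Our mechanism adapts to earlier reports, and this is necessary: non-interactive mechanisms pay a factor polynomial in $B$ already for $d=2$.

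## 1 Introduction

In sequential probability assignment, a learner repeatedly receives a context $x_t$ and announces a distribution $\hat p_t$ for the next label. If the labels follow an unknown $f$ in a class $\mathcal F$, the learner's KL-risk is $\sum_{t\le T}\mathsf{KL}(f(x_t),\hat p_t)$. A Bayesian mixture has risk at most $\log K$ on a class of size $K$. On a model with $d$ bounded parameters and a $B$-Lipschitz log-likelihood, it has risk $O(d\log(BT))$. The second bound is essentially the first with $K=(BT)^{O(d)}$.

Local privacy breaks this link. Sima, Wu, Milenkovic and Szpankowski (2024) proved that if users privatize their labels and the label set is unbounded, then $\log K$ becomes $\tilde\Theta(\sqrt{KT}/\epsilon)$. Discretization therefore costs exponentially in $d$. The other general method, private gradient descent, gives $O(B\sqrt{dT}/\epsilon)$ for convex losses, which replaces $\log B$ by $B$. This paper determines what becomes of the parametric rate $d\log(BT)$ under local privacy when the likelihood is log-concave.

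### 1.1 Results and Techniques

Call a class *$(d,B)$-log-concave* if its negative log-likelihood is convex and $B$-Lipschitz in a parameter from the unit ball of $\mathbb R^d$. Let $r_T^{\mathsf{KL}}(\mathcal F)$ be the minimax KL-risk when mechanisms and contexts may depend on earlier reports. Throughout, $\epsilon\in(0,1]$ and $B\ge1$.

**Theorem 1 (Lower Bound).** *There are constants $C,d_0$ such that for all $d\ge d_0$, $T$ and $\epsilon$, some $(d,d^C)$-log-concave class with a finite label set satisfies*
$$r_T^{\mathsf{KL}}(\mathcal F)=\Omega\Big(\min\Big\{dT,\ \frac{d^2\sqrt T}{\epsilon}\Big\}\Big).$$

Our main result matches this for every class, up to logarithmic factors.

**Theorem 2 (Upper Bound).** *Every $(d,B)$-log-concave class, over any label set, satisfies*
$$r_T^{\mathsf{KL}}(\mathcal F)=O\Big(\min\Big\{dT\log(2BT),\ \frac{d^2\sqrt T}{\epsilon}\log^5(2BdT)\Big\}\Big).$$
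*The same bound holds for the log-loss regret on arbitrary sequences, even when the contexts are private.*

The mechanisms of Sima et al. ignore earlier reports. No such mechanism can achieve Theorem 2.

**Theorem 3 (Need for Interaction).** *For all $B\ge8$, $T$ and $\epsilon$, there is a $(2,B)$-log-concave class with a single context on which every non-interactive scheme has KL-risk $\Omega(\min\{T,\frac1\epsilon\sqrt{BT/\log B}\})$.*

For the upper bound, the learner maintains a Gaussian distribution over the parameter. The user conditions it on her example and privatizes the resulting change in mean and covariance. The main step, Lemma 3, shows that these two moments control the regret of the Gaussian mixture for *every* log-concave likelihood, with only logarithmic dependence on its steepness. That inequality applies while the comparator stays in an ellipsoid. When the comparator leaves, the learner has accumulated enough negative regret to pay for a restart.

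For the lower bound, the label hides the parameter in a list of about $d/20$ candidates drawn from the learner's own posterior. The difficulty is to realize this with a normalized likelihood that is log-concave in only $d$ parameters.

### 1.2 Related Work

Our starting point is Sima et al. (2024), which builds on the noisy-label setting of Wu et al. (2023). Interaction alone does not remove the polynomial dependence on $K$ (Gopi et al., 2020). The gradient bound above follows from the randomizer of Duchi et al. (2018). The statistical query methods of Feldman et al. (2017) depend polynomially on the range of the loss. Chen and Rakhlin (2025) bound private risk by a decision-estimation coefficient, and we know of no evaluation of it for the classes considered here.

Adaptive rescaling has been used with i.i.d. data for halfspaces (Dunagan and Vempala, 2008) and for private linear and generalized linear regression (Chen et al., 2025). Daniely and Feldman (2019) proved that interaction is needed for halfspaces, and Theorem 3 is in the same spirit. Without privacy, the value of mixture predictions for logistic regression was shown by Kakade and Ng (2004) and Foster et al. (2018).

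Our update is a damped, noisy form of assumed density filtering (Opper, 1998). Quadratic surrogates with a log-determinant potential come from bandit convex optimization (Lattimore and György, 2023; Fokkema et al., 2024), as does paying for restarts with negative regret (Bubeck et al., 2017). Those works assume bounded or moderately Lipschitz losses. Our dyadic restart schedule follows Hazan and Seshadhri (2009).

**Summary of contributions.** We give (i) a locally private learner for all log-concave likelihoods whose regret is polynomial in $d$ and $\log B$; (ii) a lower bound that matches it in $d$, $T$ and $\epsilon$ up to logarithms; and (iii) a proof that this requires interaction.

## 2 Problem Setup and Preliminaries

**Definition 1.** A randomized map $\mathcal R$ is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $\Pr[\mathcal R(u)\in A]\le e^\epsilon\Pr[\mathcal R(u')\in A]$ for all inputs $u,u'$ and events $A$.

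### 2.1 Problem Formulation

All spaces are standard Borel. We write $f(x)[y]$ for the mass or density of $f(x)$ at the label $y$, and discard labels that are impossible at $x$ under the whole class.

**Definition 2.** Let $\Theta$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$. The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is *$(d,B)$-log-concave* if $\theta\mapsto-\log f_\theta(x)[y]$ is convex and $B$-Lipschitz for all $x,y$.

Nothing is assumed about the dependence on $x$ or $y$. Examples include:

- Softmax models and exponential families $f_\theta(x)[y]\propto e^{\langle\theta,\phi(x,y)\rangle}$ with $\|\phi\|\le B/2$.
- Autoregressive products of $H$ such models, with Lipschitz constant $HB$.
- Mixtures of any $d$ known conditional distributions. Restricting the weights to be at least $1/(dT)$ costs $O(1)$ in regret and gives $B\le d^{3/2}T$.

**The KL game.** Nature fixes $\theta\in\Theta$. In round $t$, it reveals a context $x_t$, which may depend on earlier mechanisms and reports. The learner announces $\hat p_t$ and an $\epsilon$-LDP map $\mathcal R_t$. A new user draws $Y_t\sim f_\theta(x_t)$ and reports $\tilde Y_t=\mathcal R_t(Y_t)$. We set
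$$r_T^{\mathsf{KL}}(\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{Nature}}\ \mathbb E\sum_{t=1}^T\mathsf{KL}(f_\theta(x_t),\hat p_t).$$
A scheme is *non-interactive* if $\mathcal R_t$ does not depend on earlier reports. Sima et al. (2024) study non-interactive schemes with contexts fixed in advance.

**The regret game.** The learner announces a predictor $\hat f_t$ and an $\epsilon$-LDP map on pairs $(x,y)$. Nature then chooses any pair $(x_t,y_t)$, and the learner sees only the report. For a fixed $\theta^*\in\Theta$, let
$$\mathrm{Reg}_T(\theta^*)=\mathbb E\sum_{t=1}^T\log\frac{f_{\theta^*}(x_t)[y_t]}{\hat f_t(x_t)[y_t]}.$$
If $y_t\sim f_{\theta^*}(x_t)$, this is the KL-risk. Regret bounds therefore also bound $r_T^{\mathsf{KL}}$.

### 2.2 Standard Tools

The first lemma is the randomizer of Duchi et al. (2018).

**Lemma 1.** *Let $\sigma\ge4r/\epsilon$. There is an $\epsilon$-LDP map on $\{v\in\mathbb R^n:\|v\|\le r\}$ whose output satisfies $\mathbb E\hat v=v$, $\mathbb E\hat v\hat v^\top=\sigma^2I$ and $\|\hat v\|=\sigma\sqrt n$.*

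*Proof.* For $u$ uniform on the sphere of radius $\sqrt n$, we have $\mathbb Eu_1^2=1$ and $\mathbb Eu_1^4\le3$. Hence $c_n=\mathbb E|u_1|\ge1/\sqrt3$. Draw $u$ with density $1+\frac{\|v\|}{\sigma c_n}\operatorname{sgn}\langle u,v\rangle$ relative to the uniform law, and output $\sigma u$. The moment identities follow by symmetry. Privacy holds because $\|v\|/(\sigma c_n)\le\sqrt3\epsilon/4\le\tanh(\epsilon/2)$. ∎

For a distribution $p$ and an extra label $\bot$, write $p^{(a)}=(1-a)\delta_\bot+ap$. The next lemma is the usual $\chi^2$ contraction argument.

**Lemma 2.** *Let $(p,p')$ be a random pair of distributions with $\mathbb E(\int\psi\,d(p-p'))^2\le\tau$ for every fixed $\psi$ with $|\psi|\le1$. Then every fixed $\epsilon$-LDP map satisfies $\mathbb E\,\mathsf{KL}(\mathcal Rp^{(a)},\mathcal Rp'^{(a)})\le9a^2\epsilon^2\tau$.*

*Proof.* Write the density of $\mathcal R(y)$ relative to $\mathcal R(\bot)$ as $1+\psi_{\tilde y}(y)\in[e^{-\epsilon},e^\epsilon]$. Then $|\psi_{\tilde y}|\le(e-1)\epsilon$. The two output densities are at least $1/e$ and differ by $a\int\psi_{\tilde y}\,d(p-p')$. Now use $\mathsf{KL}\le\chi^2$ and $e(e-1)^2<9$. ∎

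We also use two published facts.

**(F1)** Let $X$ have density proportional to $e^{-\ell(x)-c\|x\|^2/2}$ with $\ell$ convex. Then $\operatorname{Var}g(X)\le c^{-1}\mathbb E\|\nabla g(X)\|^2$, and in particular $\operatorname{Cov}X\preceq I/c$. Moreover, $\Pr[|\langle u,X-\mathbb EX\rangle|>s]\le2e^{-cs^2/2}$ for unit vectors $u$ (Brascamp and Lieb, 1976; Ledoux, 2001).

**(F2)** Let $\mathbb E\|X\|^2<\infty$ and $U_s=\sqrt sX+\xi$, with $\xi$ an independent standard Gaussian. Then $I(X;U_s)=\frac12\int_0^s\operatorname{mmse}(s')\,ds'$, where $\operatorname{mmse}(s)=\mathbb E\|X-\mathbb E[X|U_s]\|^2$ (Guo et al., 2005).

## 3 An $\Omega(d^2\sqrt T)$ Lower Bound

As in Sima et al. (2024), the hard instances place their information on a rare event. We first show what this idea gives on its own.

**Proposition 1.** *Some $(d,2d)$-log-concave class with a single context has KL-risk $\Omega(\min\{dT,d^{3/2}\sqrt T/\epsilon\})$.*

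*Proof.* Let $p_\theta[y]\propto e^{\sqrt d\langle\theta,y\rangle}$ on $\{\pm1\}^d$ and $f_\theta=p_\theta^{(a)}$. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. For $Y\sim p_\theta$, we have $I(\theta;Y)=c_1d$ with an absolute constant $c_1>0$. By Lemma 2 with $\tau=1$, each report adds at most $9a^2\epsilon^2$ to the information about $\theta$. The risk in round $t$ is therefore at least
$$a\,I(\theta;Y\mid\text{past})\ge a(c_1d-9Ta^2\epsilon^2).$$
Take $a=\min\{1/2,\sqrt{c_1d/(18T\epsilon^2)}\}$. ∎

To gain another factor $\sqrt d$, we need a label that still carries $\Omega(d)$ nats but reveals $d$ times less through any private channel.

*Sketch of proof of Theorem 1.* Fix $2^d$ generic parameters. A context is a nearly uniform distribution on a large subset of them. With probability $a$, the label is a list of $k\approx d/20$ parameters, consisting of the truth and $k-1$ decoys drawn from the context. Nature uses a truncated posterior as the context. Each round then costs $\Omega(ad)$, while each report reveals $O(a^2\epsilon^2/d)$ nats. For $a\asymp d/(\epsilon\sqrt T)$, the posterior stays spread out for $T$ rounds.

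Log-concavity forces each list to be likely throughout the convex hull of its entries. We show that for generic points these hulls overlap so rarely that the likelihood can still be normalized. Appendix A gives the full proof. ∎

## 4 Pure-DP via Gaussian Filtering

### 4.1 A one-step inequality

Let $\gamma$ be the standard Gaussian measure, and let $\ell:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz. Let $X$ have the posterior law $\pi\propto e^{-\ell}\gamma$, and define
$$\bar\ell=-\log\int e^{-\ell}d\gamma,\qquad b=\mathbb EX,\qquad P=I-\operatorname{Cov}X.\tag{1}$$
By (F1), $0\preceq P\preceq I$. Integration by parts gives
$$\mathbb E\nabla\ell(X)=-b,\qquad\mathbb E[(X-b)\nabla\ell(X)^\top]=P.\tag{2}$$

**Lemma 3.** *Let $\lambda\ge8$, $R\ge1$ and $\max\{d,L,R\}\le e^\lambda$. For all $\|z\|\le R$,*
$$\bar\ell-\ell(z)\le Q(z)-\frac{\|b\|^2}4+e^{-\lambda},\qquad\text{where}\quad Q(z)=\langle b,z\rangle-\frac{z^\top Pz}{2\lambda R}+4\lambda\operatorname{tr}P.$$

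*Proof.* Let $\Delta(z,x)=\ell(z)-\ell(x)-\langle\nabla\ell(x),z-x\rangle\ge0$. By (2),
$$\delta(z):=\mathbb E\Delta(z,X)=\ell(z)-\mathbb E\ell(X)+\langle b,z-b\rangle+\operatorname{tr}P.$$
Jensen's inequality gives $\delta(b)\le\operatorname{tr}P$. Put $H=\mathsf{KL}(\pi,\mathcal N(b,I))$. Since $\bar\ell-\mathbb E\ell(X)=\mathsf{KL}(\pi,\gamma)=H+\|b\|^2/2$, we obtain the identity
$$\bar\ell-\ell(z)=\langle b,z\rangle-\tfrac12\|b\|^2+\operatorname{tr}P+H-\delta(z).\tag{3}$$

*A lower bound on $\delta(z)$.* Let $D=\Delta(b,X)-\Delta(z,X)$. It differs from $\langle\nabla\ell(X),z-b\rangle$ by a constant, so (2) gives $P(z-b)=\mathbb E[(X-b)D]$. We have $\mathbb E|D|\le\delta(z)+\operatorname{tr}P$. Since $\|b\|\le L$, we also have $|D|\le2L\|z-b\|\le4e^{2\lambda}$. For a unit vector $u$, split $|\langle u,X-b\rangle|$ at level $\lambda$ and use (F1):
$$\langle u,P(z-b)\rangle\le\lambda\,\mathbb E|D|+4e^{2\lambda}\cdot\tfrac2\lambda e^{-\lambda^2/2}\le\lambda(\delta(z)+\operatorname{tr}P)+e^{-2\lambda}.$$
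From $(z-b)^\top P(z-b)\ge0$ we get $z^\top Pz\le2\langle z,P(z-b)\rangle+\|b\|^2$. Therefore
$$\frac{z^\top Pz}{2\lambda R}\le\delta(z)+\operatorname{tr}P+\frac{\|b\|^2}4+e^{-2\lambda}.\tag{4}$$

*An upper bound on $H$.* We use a variance conservation argument familiar from stochastic localization (Chen and Eldan, 2022). Take $U_s$ as in (F2), and let $A(u)=\operatorname{Cov}(X|U_s=u)$. By (F1), $A(u)\preceq I/(1+s)$. By (F1) and tensorization, $U_s$ has Poincaré constant at most $1+s$. The map $u\mapsto\mathbb E[X|U_s=u]$ has Jacobian $\sqrt sA(u)$, so
$$\mathbb E\|\mathbb E[X|U_s]-b\|^2\le(1+s)s\,\mathbb E\operatorname{tr}A(U_s)^2\le s\operatorname{mmse}(s).$$
The law of total variance now gives $\operatorname{mmse}(s)\ge(d-\operatorname{tr}P)/(1+s)$. With $h$ denoting differential entropy, (F2) yields
$$\tfrac12(d-\operatorname{tr}P)\log s\le I(X;U_s)=h(X+\xi/\sqrt s)-h(\xi)+\tfrac d2\log s.$$
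Entropy is at most cross-entropy, so
$$h(X+\xi/\sqrt s)\le-\mathbb E\log\pi(X+\xi/\sqrt s)\le h(X)+L\sqrt{d/s}+d/(2s).$$
Taking $s=e^{6\lambda}$, we conclude that
$$H=h(\xi)-h(X)-\tfrac12\operatorname{tr}P\le3\lambda\operatorname{tr}P+2e^{-3\lambda/2}.\tag{5}$$
Substituting (4) and (5) into (3) proves the lemma. ∎

### 4.2 Our scheme

Assume for now that $T\ge\max\{d,2\}$. Set
$$\lambda=20\log(2BdT),\quad J=\lfloor\log_2T\rfloor+1,\quad R=64\lambda^4d,\quad\sigma=\frac{7\sqrt\lambda}\epsilon,$$
$$\kappa=\frac{\epsilon}{7\lambda^2d\sqrt T},\quad\eta=2\lambda R\kappa,\quad W=\frac{R^2}{2\eta}=\frac{112\lambda^5d^2\sqrt T}\epsilon,\quad\zeta=\frac{2\lambda}W.$$
Then $\lambda\ge27$, $J\le\lambda$ and $R\le e^\lambda$.

**Filters.** Let $\Pi$ be the projection onto $\Theta$. Extend the loss of round $t$ to $\mathbb R^d$ by
$$\ell_t(\theta)=\min_{\theta'\in\Theta}\{-\log f_{\theta'}(x_t)[y_t]+B\|\theta-\theta'\|\}.$$
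This function is convex and $B$-Lipschitz, and it equals the log-loss on $\Theta$. Since $\Pi$ is nonexpansive, $e^{-\ell_t(\theta)}\le f_{\Pi\theta}(x_t)[y_t]$.

Let $f^\circ$ be the average of $f_{\Pi\theta}$ over the ball of radius $2$. Restricting the average to points within $1/B$ of $\theta^*$ shows that
$$\log\frac{f_{\theta^*}(x)[y]}{f^\circ(x)[y]}\le1+d\log(2B).\tag{6}$$
A *filter* is a pair $(m,S)$ with $m\in\mathbb R^d$ and $S$ an invertible matrix. Its predictor is
$$f^{(m,S)}=\Big(1-\frac1T\Big)\int f_{\Pi(m+S^{-1}z)}\,d\gamma(z)+\frac1Tf^\circ.$$
The learner keeps $J$ filters, indexed by $j=0,\dots,J-1$, with predictors $f^j$. It also keeps a vector $w$ in $\mathcal W=\{w:\sum_jw_j=1,\ \min_jw_j\ge e^{-\lambda}\}$, and predicts with $\hat f_t=\sum_jw_jf^j$.

**Clipping of moments.** For each filter, the user computes $(b,P)$ from (1) with $\ell(z)=\ell_t(m+S^{-1}z)$. She sets
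$$(\bar b,\bar P)=c\,(b,P),\qquad c=\min\{1,\ 2\sqrt{d\lambda}/\|b\|\}.$$
She also computes $g_j=\min\{f^j(x_t)[y_t]/\hat f_t(x_t)[y_t]-1,\ \lambda\}$.

**The privatization scheme.** The user concatenates the blocks
$$\big(\bar b^j/(2\sqrt{d\lambda}),\ \ \bar P^j/\sqrt d,\ \ g_j/\lambda\big),\qquad j=0,\dots,J-1.$$
The resulting vector has dimension at most $3\lambda d^2$ and norm at most $\sqrt{3\lambda}$. She applies Lemma 1 to it with our $\sigma$, so her report is $\epsilon$-LDP in the pair $(x_t,y_t)$. Undoing the scaling gives unbiased estimates $(\hat b^j,\hat P^j,\hat g_j)$.

**Distribution learning algorithm.**

> **Algorithm 1: Locally Private Gaussian Filtering**
>
> Set all filters to $(0,I)$ and let $w$ be uniform. For $t=1,\dots,T$:
> 1. Reset filter $j$ to $(0,I)$ whenever $2^j$ divides $t$.
> 2. Publish the filters, the weights and $\hat f_t$.
> 3. Receive $(\hat b^j,\hat P^j,\hat g_j)_{j<J}$.
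> 4. For each $j$, set $S^j\leftarrow(I+\kappa\hat P^j)S^j$, and then $m^j\leftarrow m^j+\eta(S^j)^{-1}\hat b^j$.
> 5. Replace $w$ by the Euclidean projection of $w+\zeta\hat g$ onto $\mathcal W$.

By Lemma 1, $\|\kappa\hat P^j\|_F^2\le3d/(\lambda^2T)\le1/16$, so $S^j$ stays invertible.

Fix $\theta^*\in\Theta$. For a filter $(m,S)$, let $z=S(\theta^*-m)$ and define
$$\Phi=\frac{\|z\|^2}{2\eta}+\frac{4\lambda}\kappa\Psi(S)+2W\,\Xi(S),$$
$$\Psi(S)=\frac d2\log\Big(e^\lambda+\frac{\|S\|_F^2}d\Big)-\log|\det S|,\qquad\Xi(S)=\log\big(1+e^{-\lambda}\|S^{-1}\|_F^2\big).$$
All three terms of $\Phi$ are nonnegative, the second by the AM–GM inequality.

**Lemma 4.** *A freshly reset filter has $\Phi\le W/(2\lambda)$. If a filter has $\Phi\le W$ in round $t$, then its potential $\Phi'$ after Step 4 satisfies*
$$\log\frac{f_{\theta^*}(x_t)[y_t]}{f^{(m,S)}(x_t)[y_t]}\le\Phi-\mathbb E\Phi'+\frac{21W}T,$$
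*where the expectation is over the current report.*

The first term of $\Phi$ pays for the part of $Q(z)$ that depends on $z$, and the second pays for the trace. The third keeps the Lipschitz constant within the range of Lemma 3. Appendix B contains the proof.

**Theorem 4.** *In the regret game, Algorithm 1 satisfies $\mathrm{Reg}_T(\theta^*)\le24W$ for every $\theta^*\in\Theta$ and every strategy of Nature.*

*Proof.* We first compare $\hat f_t$ with a single filter, suppressing the argument $(x_t)[y_t]$. Since $f^j/\hat f_t\le e^\lambda$ and $\log u\le u-1$, we have $\log(f^j/\hat f_t)\le g_j$. Also, $\langle w,g\rangle\le0$. Let $u_j$ be the point of $\mathcal W$ with the largest $j$th coordinate. Then
$$g_j\le\langle u_j-w,g\rangle+2\lambda^2e^{-\lambda}.$$
Put $\Gamma^j=\|w-u_j\|^2/(2\zeta)\in[0,W/(2\lambda)]$. Projection is nonexpansive and $\mathbb E\|\hat g\|^2\le\lambda^3\sigma^2$, so
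$$\log\frac{f^j}{\hat f_t}\le\Gamma^j-\mathbb E(\Gamma^j)'+\frac{\zeta\lambda^3\sigma^2}2+2\lambda^2e^{-\lambda}\le\Gamma^j-\mathbb E(\Gamma^j)'+\frac{2W}T.\tag{7}$$

For the analysis only, split the rounds into consecutive segments, the first starting at $t=1$. A segment starting at $t$ follows the filter with the largest $j$ such that $2^j$ divides $t$. This filter has just been reset. The segment ends as soon as an update gives that filter $\Phi'>W$, which we call an *escape*. Otherwise it ends after round $\min\{t+2^j-1,T\}$. The filter is not reset again within the segment.

If a segment ends before $T$ without an escape, the next one starts at a multiple of $2^{j+1}$ and follows a larger index. Hence, if there are $N$ escapes, there are at most $J(N+1)$ segments.

The filter followed in round $t$ is determined by the past and has $\Phi\le W$. Let $V_t$ and $V_t'$ be its values of $\Phi+\Gamma$ before and after the updates of that round. Lemma 4 and (7) give
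$$\mathrm{Reg}_T(\theta^*)\le\mathbb E\sum_{t=1}^T(V_t-V_t')+23W.$$
The sum telescopes within each segment. A segment starts with value at most $W/\lambda$. It ends with a nonnegative value, which exceeds $W$ after an escape. The sum is therefore at most $J(N+1)W/\lambda-NW\le W$. ∎

*Proof of Theorem 2.* By (6), always predicting with $f^\circ$ has regret $O(dT\log(2BT))$. This also implies the second bound when $T<\max\{d,2\}$. For larger $T$, apply Theorem 4. ∎

## 5 The Need for Interaction

*Proof of Theorem 3.* The hard class fits a line to private points with Laplace noise. Let $n=B/2$ and $\varphi(t)=e^{-|t|}/2$. For $\theta=(s,c)$ in the unit disc, define
$$p_\theta[u,v]=n\varphi(n(v-su-c)),\qquad(u,v)\in[0,1]\times\mathbb R.$$
The class $f_\theta=p_\theta^{(a)}$ is $(2,B)$-log-concave. Draw $(s,c)$ uniformly from $[0,1/2]^2$, and let the truth be $\theta^\pm=(s,c\pm1/n)$ with a random sign.

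Put $D_{s,c}=p_{\theta^+}-p_{\theta^-}$, and let $A$ be the autocorrelation of $\varphi(\cdot-1)-\varphi(\cdot+1)$. The function $A$ decays exponentially and has integral zero, so it has an integrable antiderivative $\bar A$. In $L^2([0,1]\times\mathbb R)$,
$$\langle D_{s,c},D_{s',c'}\rangle=n\int_0^1A\big(n((s-s')u+c-c')\big)du=\frac{\bar A(n(s-s'+c-c'))-\bar A(n(c-c'))}{s-s'}.$$
The integral of its absolute value over $c'$ is at most
$$\min\Big\{\|A\|_1,\ \frac{2\|\bar A\|_1}{n|s-s'|}\Big\}.$$
Its average absolute value over $(s',c')$ is thus $O(\frac{\log n}n)$. Schur's test gives $\mathbb E\langle\psi,D_{s,c}\rangle^2\le O(\frac{\log n}n)\|\psi\|_2^2$.

If $|\psi|\le1$, its restriction to $|v|\le2$ has squared norm at most $4$. The remainder contributes $O(e^{-n})$ to the inner product. So Lemma 2 applies with $\tau=O(\frac{\log n}n)$.

Condition on the learner's coins. The mechanisms are then fixed, and the reports are independent given the parameter. The laws of the reports under $\theta^+$ and $\theta^-$ have average KL-divergence at most $9Ta^2\epsilon^2\tau$. Take $a=\min\{1/2,(18T\epsilon^2\tau)^{-1/2}\}$. By Pinsker's inequality, their average total variation distance is at most $1/2$.

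The sum $\mathsf{KL}(f_{\theta^+},\hat p)+\mathsf{KL}(f_{\theta^-},\hat p)$ is minimized when $\hat p$ is the midpoint. There it equals $c_2a$ for an absolute constant $c_2>0$. By Le Cam's two-point argument, each round has average risk at least $c_2a/4$. Summing over the rounds proves the theorem. ∎

## 6 Bounding Batch Risk and Mistakes

Let $\mathrm{Reg}$ denote the bound of Theorem 2. It has three direct consequences, all with private contexts.

*Agnostic likelihood maximization.* Let the examples be i.i.d. from any distribution. By convexity of the log-loss, $\frac1T\sum_t\hat f_t$ has expected excess log-loss at most $\mathrm{Reg}/T$ over the best member of $\mathcal F$. Hence $\tilde O(d^4/(\epsilon\alpha)^2)$ users suffice for excess loss $\alpha$, with $B$ entering only through logarithms.

*Total variation.* If the labels follow a member of $\mathcal F$, Pinsker's inequality bounds the averaged TV-risk by $\sqrt{\mathrm{Reg}/(2T)}$.

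*Halfspaces.* Suppose $\|x_t\|\le1$ and $y_t\langle\theta^*,x_t\rangle\ge\mu$ for a fixed unit vector $\theta^*$. In the logistic model with $B=\log(eT)/\mu$, the total loss of $\theta^*$ is at most $1$. Predicting the more likely label therefore makes $O(d^2\sqrt T\log^5(2dT/\mu)/\epsilon)$ mistakes in expectation.

**Remark 1.** Theorem 1 uses contexts that react to earlier reports. For contexts fixed in advance, Proposition 1 and Theorem 2 leave the exponent of $d$ between $3/2$ and $2$, and we do not know which is correct. We have also treated all integrals as exact and have not analyzed a finite-precision implementation.

## Appendix A: Proof of Theorem 1

Let $d$ be sufficiently large, $K=2^d$ and $k=\lfloor d/20\rfloor$. Let $\Theta$ be the unit ball.

**Step 1: generic points.** There is a set $V\subset\Theta$ of $K$ points with two properties:

- **(G1)** All pairwise distances exceed $1/d$.
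- **(G2)** No linear subspace of dimension at most $5k$ is within distance $d^{-4}$ of $8k$ points of $V$.

Draw the points independently and uniformly. Property (G1) fails with probability at most $K^2d^{-d}$.

For (G2), replace an orthonormal basis of the subspace by nearby points of a $d^{-4.5}$-net of the sphere. This moves each point of norm at most one by at most $d^{-4}$, and it leaves at most $(3d^{4.5})^{5kd}$ subspaces to consider.

A uniform point lies within $2d^{-4}$ of a fixed such subspace with probability at most $2^{d/2}(2d^{-4})^{3d/4}$. Indeed, the codimension is at least $3d/4$, and the product of the unit balls of a subspace and its orthogonal complement lies in $\sqrt2\,\Theta$. So (G2) fails with probability at most
$$(3d^{4.5})^{5kd}K^{8k}\big(2^{d/2}(2d^{-4})^{3d/4}\big)^{8k}=d^{-1.5kd}e^{O(kd)}=o(1).$$

**Step 2: lists and their interpolation.** A context is a distribution $x$ on $V$ whose nonzero masses lie in $[K^{-1.2},K^{-0.8}]$. Fix a context $x$. For $v$ in its support, let $q_v$ be the law of a list $y$ of length $k$ with $v$ at a uniform position and independent draws from $x$ elsewhere. Thus
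$$q_v[y]=x^{\otimes k}(y)\,t_v(y),\qquad t_v(y)=\frac{\#\{i:y_i=v\}}{k\,x(v)}.$$
If $v$ occurs in $y$, then $1\le t_v(y)\le K^{1.2}$. Define
$$h_y(\theta)=\min_\alpha\Big\{-\sum_v\alpha_v\log q_v[y]+2d^{15}\Big\|\theta-\sum_v\alpha_vv\Big\|^2\Big\},$$
where $\alpha$ ranges over distributions on the points occurring in $y$. This is the Moreau envelope of a convex function with domain in $\Theta$. Hence $h_y$ is convex, and its gradient is $4d^{15}$-Lipschitz with norm at most $8d^{15}$ on $\Theta$. Also, $e^{-h_y(v)}\ge q_v[y]$.

We claim that
$$Z(\theta):=\sum_ye^{-h_y(\theta)}\le1+1/d\qquad\text{for all }\theta\in\Theta.\tag{8}$$
Fix $\theta$ and a minimizer $\alpha$ for each list $y$. Divide the lists into three groups.

*(a) Lists with $\|\theta-\sum\alpha_vv\|>d^{-7}$.* These contribute at most $K^{1.2}e^{-2d}\le e^{-d}$.

*(b) Remaining lists in which at most one $\alpha_v$ is at least $d^{-3}$.* Some $v$ then has $\alpha_v\ge1-kd^{-3}$, so $\|\theta-v\|<1/(2d)$. By (G1), this $v$ is the same for all such lists. They contribute at most $K^{1.2kd^{-3}}\sum_yq_v[y]\le e^{1/(20d)}$.

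*(c) All other lists.* Two distinct entries $y_i,y_j$ have weight at least $d^{-3}$. Let $F$ be the span of $\theta$ and the entries at the other positions, so that $\dim F<k$. Then $y_i$ is within $d^{-4}$ of $F+\mathbb Ry_j$, and $y_j$ is within $d^{-4}$ of $F+\mathbb Ry_i$.

Fix $i,j$ and the other entries. Join two distinct points of $V$ by an edge if they are related in this way. By (G2), all degrees are less than $8k$. There is also no matching with $4k$ edges. Otherwise $F$ and one endpoint of each edge would span a subspace violating (G2).

The vertices of a maximal matching meet every edge, so there are at most $64k^2$ edges. Summing over $i<j$, group (c) has $x^{\otimes k}$-probability at most $64k^4K^{-1.6}$. It therefore contributes at most $64k^4K^{-0.4}$. Adding the three contributions proves (8).

**Step 3: normalization.** Give each list the probability $p_\theta[y]=(1-2/d)e^{-h_y(\theta)}$. By (8), the remaining mass $r(\theta)=1-(1-2/d)Z(\theta)$ is at least $1/d$. The derivative bounds on $h_y$ then show that the gradient of $\log r$ has norm and Lipschitz constant $d^{O(1)}$ on $\Theta$.

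Introduce extra labels $n\in\{0,\dots,N\}^d$ with
$$p_\theta[n]=r(\theta)\prod_{i=1}^d\binom N{n_i}\Big(\frac{2+\theta_i}4\Big)^{n_i}\Big(\frac{2-\theta_i}4\Big)^{N-n_i}.$$
The negative logarithm of the product is $(N/16)$-strongly convex and $N\sqrt d$-Lipschitz. For a suitable $N=d^{O(1)}$, independent of $x$, each $p_\theta[n]$ is thus log-concave in $\theta$. Now $p_\theta$ is a probability distribution, and $f_\theta(x)=p_\theta^{(a)}$ defines a $(d,d^{O(1)})$-log-concave class. We take $a=\min\{1/2,\ c_3d/(\epsilon\sqrt T)\}$ for a small absolute constant $c_3$.

**Step 4: one round.** Let $v\sim x$. Since $p_v\ge(1-2/d)q_v$, a label $Y\sim p_v$ is a list containing $v$ with probability at least $1-2/d$. Therefore
$$I(v;Y)\ge0.8\log K-\log(2k)-\tfrac2d\log K\ge d/2.$$
Consequently, every prediction $\hat p$ satisfies
$$\mathbb E_{v\sim x}\mathsf{KL}(f_v(x),\hat p)\ge ad/2.\tag{9}$$

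Next let $|\psi|\le1$, and put $\psi_i(v)=\mathbb E[\psi(y)\mid y_i=v]$ for $y\sim x^{\otimes k}$. After centering, the variables $\psi_i(y_i)$ are projections of $\psi$ onto orthogonal subspaces. Thus $\sum_i\operatorname{Var}\psi_i\le1$, and $\int\psi\,dq_v=\frac1k\sum_i\psi_i(v)$ has variance at most $1/k$. Since $|\int\psi\,d(p_v-q_v)|\le4/d$, the variance of $\int\psi\,dp_v$ is at most $2/k$. By Lemma 2, every $\epsilon$-LDP report satisfies
$$I(v;\tilde Y)\le18a^2\epsilon^2/k.\tag{10}$$

**Step 5: Nature's strategy.** Nature draws $\theta$ uniformly from $V$ and starts with $w_1\equiv1$ and $A_1=V$. Let $M_t=\frac1K\sum_{v\in A_t}w_t(v)$. While $M_t\ge1/4$, it plays $x_t\propto w_t\mathbf 1_{A_t}$.

Let $\tilde p_{t,v}$ be the density of the report under $f_v(x_t)$, and let $\tilde p_t=\sum_vx_t(v)\tilde p_{t,v}$. For $v\in A_t$, Nature updates
$$w_{t+1}(v)=w_t(v)\frac{\tilde p_{t,v}(\tilde Y_t)}{\tilde p_t(\tilde Y_t)},\qquad A_{t+1}=\{v\in A_t:K^{-0.1}\le w_{t+1}(v)\le K^{0.1}\}.$$
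The sequence $M_t$ is nonincreasing with $M_1=1$, so each $x_t$ is a valid context. Once $M_t<1/4$, Nature plays arbitrary contexts.

Condition on the learner's coins. Call round $t$ *live* if $\theta\in A_t$ and $M_t\ge1/4$. Given the earlier reports and that round $t$ is live, $\theta$ has law $x_t$.

Let $t^*$ be the first round that is not live, capped at $T+1$, and put $w^*=w_{t^*}(\theta)$. Let $\mathbb P_0$ be the law under which the reports are drawn from $\tilde p_t$, independently of $\theta$. On $\theta$ and the reports before $t^*$, the true law has density $w^*$ relative to $\mathbb P_0$. If $t^*\le T$, one of three events occurs.

1. *$w^*<K^{-0.1}$.* By the change of measure, this has probability at most $K^{-0.1}$.
2. *$\theta\in A_{t^*}$ and $M_{t^*}<1/4$.* Then $t^*$ is the first time $t'$ with $M_{t'}<1/4$, which depends only on the reports. The probability is $\mathbb E_0[M_{t'}\mathbf 1\{t'\le T\}]\le1/4$.
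3. *$w^*>K^{0.1}$.* By (10), $\mathbb E\log w^*\le18Ta^2\epsilon^2/k$. The negative part satisfies $\mathbb E(\log w^*)_-=\mathbb E_0[w^*(\log w^*)_-]\le1$. For small $c_3$, Markov's inequality bounds the probability by
$$\frac{18c_3^2d^2/k+1}{0.1\log K}\le\frac18.$$

Hence every round is live with probability at least $1/2$. By (9), the expected KL-risk is at least $Tad/4=\Omega(\min\{dT,d^2\sqrt T/\epsilon\})$. ∎

## Appendix B: Proof of Lemma 4

Since $4\lambda/\kappa=16\lambda^2W/R$, a reset filter has
$$\frac\Phi W\le\frac1{R^2}+\frac{16\lambda^3d}R+2de^{-\lambda}\le\frac1{2\lambda}.$$

**The regret of one round.** Suppose $\Phi\le W$. Then $\|z\|\le R$ and $\|S^{-1}\|_F\le e^{\lambda/2}$. Hence $\ell_t(m+S^{-1}\cdot)$ is $e^\lambda$-Lipschitz, and Lemma 3 applies. Let $r$ be the log-ratio in the statement. The two components of $f^{(m,S)}$ give, by Lemma 3 and (6),
$$r\le\min\{Q(z)-\|b\|^2/4,\ d\lambda\}+3/T.$$
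This minimum is at most $cQ(z)$, where $c$ is the clipping factor. That is immediate if $c=1$, if $Q(z)\le0$, or if $0<Q(z)\le\|b\|^2/4$. In the remaining case, $cQ(z)\ge\sqrt{d\lambda}\,\|b\|/2\ge d\lambda$. Thus
$$r\le\langle\bar b,z\rangle-\frac{z^\top\bar Pz}{2\lambda R}+4\lambda\operatorname{tr}\bar P+\frac3T.\tag{11}$$

**Moments of the update.** Write $G=\kappa\hat P$ and $\nu=\kappa^2\sigma^2d^2=1/(\lambda^3T)$. Lemma 1 gives $\|G\|_F\le1/4$ and
$$\mathbb EG=\kappa\bar P,\qquad\mathbb EG^\top G=\mathbb EGG^\top=\nu I,\qquad\mathbb E\|\eta\hat b\|^2=\frac{16R^2}T,\qquad\mathbb E\langle Gz,\hat b\rangle=0.$$

**The term $\|z\|^2$.** Step 4 gives $z'=(I+G)z-\eta\hat b$. Therefore
$$\frac{\mathbb E\|z'\|^2-\|z\|^2}{2\eta}\le-\langle\bar b,z\rangle+\frac{z^\top\bar Pz}{2\lambda R}+\frac{17W}T.\tag{12}$$

**The term $\Psi$.** The eigenvalues of $G$ have modulus at most $1/4$, and their squared moduli sum to at most $\|G\|_F^2$. Hence $-\log|\det(I+G)|\le-\operatorname{tr}G+\|G\|_F^2$. The right side has mean $-\kappa\operatorname{tr}\bar P+d\nu$.

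For $\ell=\ell_t(m+S^{-1}\cdot)$ we have $\|S^\top\nabla\ell\|\le B$. By (2) and $\operatorname{Cov}X\preceq I$,
$$\operatorname{tr}(S^\top PS)=\mathbb E\langle S^\top(X-b),S^\top\nabla\ell(X)\rangle\le B\|S\|_F.$$
Thus $\mathbb E\|S'\|_F^2\le(1+\nu)\|S\|_F^2+2\kappa B\|S\|_F$. By concavity, the first term of $\Psi$ increases in expectation by at most
$$\frac d2\cdot\frac{\nu\|S\|_F^2+2\kappa B\|S\|_F}{de^\lambda+\|S\|_F^2}\le\frac{d\nu}2+\frac{\kappa B\sqrt d}{2e^{\lambda/2}}\le\frac{d\nu}2+\frac\kappa T.$$
Combining the two parts,
$$\frac{4\lambda}\kappa\big(\mathbb E\Psi(S')-\Psi(S)\big)\le-4\lambda\operatorname{tr}\bar P+\frac{2W}T.\tag{13}$$

**The term $\Xi$.** Let $A=G+G^\top$. It has operator norm at most $1/2$, so
$$[(I+G)^\top(I+G)]^{-1}\preceq(I+A)^{-1}\preceq I-A+2A^2.$$
Moreover, $\mathbb EA\succeq0$ and $\mathbb EA^2\preceq2\mathbb E(G^\top G+GG^\top)=4\nu I$. It follows that $\mathbb E\|S'^{-1}\|_F^2\le(1+8\nu)\|S^{-1}\|_F^2$. By concavity,
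$$2W\big(\mathbb E\Xi(S')-\Xi(S)\big)\le16W\nu\le W/T.\tag{14}$$
Adding (11)–(14) and using $W\ge3$ proves the lemma. ∎
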